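# The price of stealth in secret bits for attacks on the control channel of Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much secret randomness a stealthy attack on the control channel of a Markov decision process requires. The process is finite and irreducible under every stationary attack. The victim knows the attack rule, but not its random bits, and has no computational limits. Russo and Proutiere measure detectability by an information rate $I$, and compute attacks using a linear upper bound $\bar I$. We prove that the gap $\bar I-I$, when positive, is exactly the price of the attack: imitating it for $n$ rounds takes $n(\bar I-I)+O(1)$ secret bits on average. This gives the optimal trade-off between undiscounted reward, detectability and randomness, up to an additive constant, for every positive detectability rate. We then study the reward lost before detection, when the mean time to false alarm is at least $T$ and the adversary has $k$ secret bits. If some attack with finite information rate is harmful, the optimal loss is $\kappa(k+\log_2T)(1+o(1))$ for $k=o(\sqrt T)$, with an explicit constant $\kappa$. For each $\zeta>0$ the error is $O(1)$ when $k\le T^{1/3-\zeta}$, and the exponent $1/3$ is sharp.

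## 1 Introduction

An adversary placed between a controller and a Markov decision process (MDP) can lower the controller's reward by replacing her actions. Doing so changes the statistics of the states, and may be noticed. Russo and Proutiere [14] formalized this conflict through quickest change detection. They measure detectability by an information rate $I$, and replace it by a larger quantity $\bar I$ to obtain a linear program. They also find that good attacks are randomized.

How far can the resulting attacks be improved? We show that the answer is governed by the number of random bits that the adversary keeps from the victim. Our results concern finite MDPs that are irreducible under every stationary attack, and a victim who knows everything about the attack except these bits and its starting time.

First, the gap $\bar I-I$ has an exact meaning. When positive, it is the number of secret bits per round needed to imitate a stationary attack, with a bounded total overhead (Theorem 1). Second, under the ergodic reward criterion, no attack with a vanishing rate of secret bits beats the linear program of [14], whatever its memory. At positive rates, the optimum is given by a convex program (Theorem 2).

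Our main result concerns the total reward lost before an alarm (Theorem 3). If some attack with finite information rate is harmful, the optimal loss with $k\le T^{1/3-\zeta}$ secret bits is
$$\kappa\,(k+\log_2T)+O(1).$$
Here $T$ is the required mean time to false alarm, and $1/\kappa$ is the initial slope of a linear program of [14]. To leading order, *one secret bit costs the victim as much as doubling $T$*. This remains true for all $k=o(\sqrt T)$.

*Structure of the paper.* Section 2 reviews earlier work and fixes notation. Section 3 states the results, and Section 4 works out an example. All proofs are in the appendix.

## 2 Related work and preliminaries

**Stealthy attacks.** Kullback–Leibler (KL) constraints on attacks were studied for linear systems in [1] and for MDPs in [14]. A related deception problem is treated by convex programming over occupation measures in [7]. Santi, Chen and Gündüz [15] prove that a bounded KL budget allows a gain of order $\sqrt n$ in $n$ rounds. Ramtin, Nain and Towsley [13] obtain damage of order $\sqrt T$ before detection in Brownian and i.i.d. models. These works do not count the adversary's randomness. In our model, such square-root losses require a number of secret bits of the same order.

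**Randomness as a resource.** Knuth and Yao [8] and Han and Hoshi [5] showed that sampling costs the entropy of the sample, plus $O(1)$ fair bits. Channel resolvability [6] asks for the cost of approximating the *output* of a channel, and underlies key lengths in covert communication [3]. Entropy also limits the use of mixed strategies in repeated games [4, 11].

The closest results to Theorems 1 and 2 concern memoryless channels. Yu and Tan [19, Theorem 1] obtain, without feedback, the first-order formula that corresponds to $\max\{I,\bar I-R\}$ at randomness rate $R$. Bastani Parizi and Telatar [2] show that feedback does not lower the resolvability rate. For the binary symmetric channel, they use feedback and a variable number of bits to get exponentially small divergence at rates above the mutual information. Theorem 1 gets zero divergence at the mutual information itself, with $O(1)$ extra bits, for controlled Markov chains. Its construction uses ideas from posterior matching [16] and iterated couplings [18], followed by the interval algorithm [5]. We know of no earlier counterpart of Theorem 3.

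**Markov decision process.** The MDP has finite state and action spaces $S,A$, kernel $P$ and reward $r(s,a)$. The victim follows a fixed stationary policy $\pi$. Logarithms and divergences are in base 2. We write $H$ for entropy and $\mathrm{BC}(p,q)=\sum_y\sqrt{p(y)q(y)}$ for the Bhattacharyya coefficient. Constants $C$ may change between occurrences and may depend on the MDP and on $\pi$.

## 3 Optimal attacks with limited secret randomness

### 3.1 The attack model

**Problem description.** As in [14], in round $t$ both players observe $X_t=(s_t,a_t)$, which lies in $\mathcal X=\{(s,a):\pi(a|s)>0\}$. The adversary replaces $a_t$ by an action $B_t$, which the victim does not see. For $x=(s,a)$ and $y=(s',a')$, let
$$W(y|x,b)=P(s'|s,b)\,\pi(a'|s'),\qquad W(y|x)=W(y|x,a).$$
A stationary attack $\phi(b|x)$ induces the kernel $W^\phi(y|x)=\sum_b\phi(b|x)W(y|x,b)$. *We assume throughout that every $W^\phi$ is irreducible.* This holds if every stationary policy of the MDP is irreducible.

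Let $c(x,b)=\mathrm{KL}(W(x,b),W(x))$. Call the pair $(x,b)$ *admissible* if $c(x,b)<\infty$, and call $\phi$ admissible if it uses only such pairs. If $\xi$ is the stationary law of $(X_t,B_t)$ under $\phi$, the two rates of [14] are
$$I(\phi)=\sum_x\xi(x)\,\mathrm{KL}(W^\phi(x),W(x)),\qquad \bar I(\phi)=\sum_{x,b}\xi(x,b)\,c(x,b).$$
Their difference $L(\phi)=\bar I(\phi)-I(\phi)$ is the mutual information between $B_t$ and $X_{t+1}$ given $X_t$. In particular, $0\le L(\phi)\le\log|A|$.

**Definition 1 (Attack with secret bits).** The adversary has a tape of independent fair bits, hidden from the victim. An *attack* specifies a deterministic rule for each starting time $\nu\ge0$. Before $\nu$, the victim's actions are forwarded. In each round $t\ge\nu$, the rule may read finitely many further bits, and it chooses $B_t$ from $X_0,\dots,X_t$ and the bits read so far. We denote by $N_t$ the number of bits read before round $t$.

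There is no restriction on memory or on the actions used. We write $\mathbb E_\nu$ for expectation when the attack starts at $\nu$, and $\mathbb E_\infty$ when there is no attack. The victim's information $\mathcal F_t$ consists of $X_0,\dots,X_t$ and any independent coins that she has tossed by time $t$. For $\nu=0$, let $\mathrm{KL}_n$ be the divergence of the attacked law of $(X_0,\dots,X_n)$ from its nominal law.

### 3.2 Randomness constraints on the attack

**Imitating a stationary attack.** An attack started at $0$ *imitates* $\phi$ if
$$\Pr(B_t=b\mid X_0,\dots,X_t)=\phi(b|X_t)\quad\text{for all }t,b.$$
It then produces the same law of observations and the same expected rewards as $\phi$. Sampling each action afresh is wasteful, because the victim learns only part of each sample. The remainder can be reused.

**Theorem 1.** *Let $\phi$ be an admissible stationary attack with $L(\phi)>0$. There is a constant $C_\phi$ such that every attack imitating $\phi$ satisfies $\mathbb E_0N_n\ge nL(\phi)-C_\phi$ for all $n$. Conversely, there is one attack imitating $\phi$ such that*
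$$\mathbb E_0N_n\le nL(\phi)+C_\phi\quad\text{for all }n.$$

**The optimal trade-off.** Let $\bar r(x,b)$ be any adversarial reward. Define $V_n(\varepsilon,R)$ as the supremum of $\mathbb E_0\sum_{t<n}\bar r(X_t,B_t)$ over all attacks with $\mathrm{KL}_n\le n\varepsilon$ and $\mathbb E_0N_n\le nR$.

**Theorem 2.** *For fixed $\varepsilon>0$ and $R\ge0$, we have $V_n(\varepsilon,R)=n\,v(\varepsilon,R)+O(1)$, where*
$$v(\varepsilon,R)=\max_{\phi\ \rm admissible}\Big\{\sum_{x,b}\xi(x,b)\,\bar r(x,b)\ :\ I(\phi)\le\varepsilon,\ \ \bar I(\phi)\le\varepsilon+R\Big\}.\tag{1}$$
*Problem (1) is a convex program in $\xi$.*

At $R=0$, problem (1) is the linear program of [14, Proposition 4] under the ergodic criterion. By compactness, $v(\varepsilon,R)\to v(\varepsilon,0)$ as $R\to0$. Improving on that program therefore takes a linear number of secret bits. For $R\ge\log|A|$ the second constraint is redundant, and (1) is the unrelaxed problem.

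### 3.3 Optimal loss before detection

**Loss per bit of evidence.** Let $g$ be the victim's nominal average reward, and let $h$ solve the Poisson equation $h(x)+g=r(x)+\sum_yW(y|x)h(y)$. The long-run harm of playing $b$ at $x$ is
$$d(x,b)=\sum_y\big(W(y|x)-W(y|x,b)\big)h(y).$$
Indeed, for any attack and any bounded stopping time $\sigma\ge\nu$, telescoping gives
$$\Big|\,\mathbb E_\nu\Big[\sum_{t=\nu}^{\sigma-1}\big(g-r(X_t)-d(X_t,B_t)\big)\Big|\mathcal F_\nu\Big]\Big|\le \mathrm{sp}(h):=\max h-\min h.\tag{2}$$
Assume that some admissible pair has $d(x,b)>0$. Equivalently, some admissible stationary attack lowers the average reward. Since $c=0$ implies $d=0$, we can define
$$\kappa=\max\Big\{\frac{d(x,b)}{c(x,b)}:0<c(x,b)<\infty\Big\}\in(0,\infty).$$
Let $(x^\star,b^\star)$ attain the maximum. Let $\phi^\star$ be the deterministic attack that plays $b^\star$ at $x^\star$ and forwards the victim's action elsewhere. It maximizes the ratio of average loss to $\bar I$. Thus $1/\kappa$ is the initial slope of the minimum information rate in [14, Proposition 5], as a function of the loss.

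**Definition 2 (Loss before detection).** For an attack and an $(\mathcal F_t)$-stopping time $\tau$, let
$$\mathrm{Loss}(\tau)=\sup_{\nu\ge0}\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}\ \mathbb E_\nu\Big[\sum_{t=\nu}^{(\tau\wedge n)-1}\big(g-r(X_t)\big)\Big|\mathcal F_\nu\Big].$$
This is Lorden's criterion [9], with lost reward in place of delay. Set
$$D(T,k)=\sup_{\text{attacks reading at most }k\text{ bits}}\ \ \inf_{\tau:\ \mathbb E_\infty\tau\ge T}\mathrm{Loss}(\tau).$$

**Theorem 3.** *Assume that some admissible pair has $d(x,b)>0$, and let $\theta\in(0,1)$. There are constants $C,C_\theta>0$ such that, for all $T\ge2$ and all integers $k\ge0$,*
$$-C_\theta\Big(1+k\Big(\frac{k^2}{T}\Big)^{\theta}\Big)\ \le\ D(T,k)-\kappa(k+\log T)\ \le\ C-\frac kC\min\Big\{1,\frac{k^2}{T\log T}\Big\}.$$
*The lower bound is achieved by an attack that depends on $k$, but not on $T$ or on the detector. The upper bound also holds for attacks that only satisfy $\mathbb E_\nu[N_\infty|\mathcal F_\nu]\le k$ for every $\nu$.*

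As $T\to\infty$, with $\zeta>0$ fixed, the theorem has three consequences.

1. $D(T,k)=\kappa(k+\log T)+O(1)$ for $k\le T^{1/3-\zeta}$. This fails for $k\ge T^{1/3+\zeta}$.
2. $D(T,k)\sim\kappa(k+\log T)$ for $k=o(\sqrt T)$. This fails for $k\ge\sqrt{T\log T}$.
3. To cause a loss of order $\sqrt T$, order $\sqrt T$ secret bits are necessary and sufficient.

**The optimal attack.** The adversary reads a $k$-bit key and tracks the victim's posterior on it. For order $k^2$ rounds, it deviates only when its key is among those that the victim considers least likely. The observations then carry $O(1)$ bits of evidence that an attack is under way, yet they reveal all but $O(1)$ bits of the key. This phase causes a loss of about $\kappa k$. The adversary then switches to $\phi^\star$, which adds about $\kappa\log T$.

## 4 Examples and numerical results

**Description.** Let $S=A=\{0,1\}$ and $r(s,a)=s$, and let the victim always play $0$. The next state equals $1$ with probability $1/2$ under action $0$, and $(1-\delta)/2$ under action $1$, where $0<\delta<1$. With $H_2$ the binary entropy, put
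$$f(u)=1-H_2\Big(\frac{1-u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)\ln2}.$$

**Attack evaluation.** Playing action $1$ with frequency $q$ causes a loss of $q\delta/2$ per round, and has $\bar I=qf(\delta)$. By convexity $I\ge f(q\delta)$, with equality if the attack ignores the state. By Theorem 2, the smallest information rate for this loss, with $R$ secret bits per round, is
$$\max\{f(q\delta),\ qf(\delta)-R\}.$$
The series gives $f(q\delta)\le q^2f(\delta)$. Enough secret bits therefore improve on the linear program by a factor of at least $1/q$, which is unbounded. Without them, no improvement is possible.

**The role of feedback.** Suppose the actions are chosen without observing the states. The map from their joint law to the law of the states is a tensor power of an invertible matrix. Exact imitation then forces independent actions, and costs at least $H_2(q)$ bits per round.

For $\delta=1/2$ and $q=0.1$, we get $\bar I\approx0.0189$ and $I\approx0.0018$. Theorem 1 uses about $0.0171$ bits per round, compared with $H_2(q)\approx0.469$. In this example $\kappa=\delta/(2f(\delta))\approx1.32$.

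## 5 Conclusions

For finite MDPs that are irreducible under every stationary attack, the upper bound $\bar I$ of [14] gives the optimal trade-off for an adversary without secrets. The gap between $\bar I$ and $I$ is paid for in secret bits, one for one. In sequential detection, each such bit is worth $\kappa$ units of reward to first order, as long as $k=o(\sqrt T)$. We have not determined the leading constant of $D(T,k)$ when $k$ is proportional to $\sqrt T$.

## 6 Appendix

### Broader impact

The upper bounds tell a designer how much can be lost to an implant with little secret information. The attacks show that these guarantees are tight. They require an exact model and full observation of the state.

### Limitations of the work

The victim knows the attack rule, and we do not bound her computation. The action space is finite, which is what guarantees $\kappa<\infty$. Rewards are undiscounted. Theorems 1 and 2 count bits in expectation. The additive constants depend on the MDP and have not been optimized.

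### 6.1 Three lemmas

Let $\Lambda_{\nu,t}$ be the likelihood ratio of $X_{\nu+1},\dots,X_t$ given $\mathcal F_\nu$, for the attack started at $\nu$ against no attack. It is infinite on paths that only the attack can produce. Let
$$\ell_t=\sum_{u=\nu}^{t-1}\log\frac{W(X_{u+1}|X_u,B_u)}{W(X_{u+1}|X_u)}.$$

**Lemma 1.** *Whenever $\Lambda_{\nu,t}<\infty$, we have $\ell_t\le\log\Lambda_{\nu,t}+N_t$. Consequently, if $\mathrm{KL}_n<\infty$,*
$$\mathbb E_0\sum_{t<n}c(X_t,B_t)\le\mathrm{KL}_n+\mathbb E_0N_n.\tag{3}$$

*Proof.* Fix the observed path and the $N_t$ bits read. Every tape beginning with these bits produces the same actions along this path. The conditional probability of the path is therefore at least $2^{-N_t}\prod_uW(X_{u+1}|X_u,B_u)$. Dividing by its nominal probability proves the first claim. If $\mathrm{KL}_n<\infty$, only admissible pairs occur, and taking expectations gives (3). ∎

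By (2) and (3), the loss in $n$ rounds is at most $\kappa(\mathrm{KL}_n+\mathbb E_0N_n)+\mathrm{sp}(h)$. A loss of order $\sqrt n$ at bounded divergence thus needs $\Omega(\sqrt n)$ bits, as claimed in Section 2.

**Lemma 2.** *There is $\gamma>0$ with the following property. Fix $x\in\mathcal X$, and let $V$ count the visits to $x$ in rounds $t,\dots,t+j-1$. Under any attack, conditionally on any history up to $t$,*
$$\mathbb E(1-u)^V\le3e^{-\gamma uj}\qquad(0\le u\le1).$$
*This remains true if the transition law out of $x$ is changed arbitrarily.*

*Proof.* Start from $U=\{x\}$, and repeatedly add every $y$ such that $W(U|y,b)>0$ for all $b$. If this stopped before $U=\mathcal X$, some stationary attack would never enter $U$ from outside, contrary to irreducibility. Hence there is $\alpha>0$ such that each block of $|\mathcal X|$ rounds contains a visit to $x$ with conditional probability at least $\alpha$. This argument does not use transitions out of $x$. It follows that $\mathbb E(1-u)^V\le(1-\alpha u)^{\lfloor j/|\mathcal X|\rfloor}$, and we take $\gamma=\alpha/|\mathcal X|$. ∎

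The next lemma bounds the entropy that remains hidden from the victim.

**Lemma 3.** *Let $p_t$ be adapted random distributions on finite sets, with $p_0$ deterministic, and let $Z_t=\sum_i\sqrt{p_t(i)}$. Suppose that*
$$\mathbb E[Z_{t+1}|\mathcal F_t]\le\rho_tZ_t+\lambda,$$
*where $\rho_t\in[0,1]$ is adapted and $\lambda>0$. With $\Pi_s=\prod_{t=s}^{n-1}\rho_t$,*
$$\mathbb EH(p_n)\le4\log\Big(\sqrt{Z_0\,\mathbb E\Pi_0}+\sqrt\lambda\sum_{s=1}^n\sqrt{\mathbb E\Pi_s}\Big).$$

*Proof.* Put $z_{t+1}=Z_{t+1}/(\rho_tZ_t+\lambda)$. Every product of consecutive $z_t$ has expectation at most $1$, and
$$Z_n=Z_0\Pi_0\prod_{t=1}^nz_t+\lambda\sum_{s=1}^n\Pi_s\prod_{t=s}^nz_t.$$
Use subadditivity of the square root, and apply Cauchy–Schwarz to each term. This bounds $\mathbb E\sqrt{Z_n}$ by the expression in parentheses. Jensen's inequality gives $H(p_n)\le2\log Z_n$, and then $\mathbb EH(p_n)\le4\log\mathbb E\sqrt{Z_n}$. ∎

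We also use a standard consequence of the Poisson equation: in a finite irreducible chain, the expected sum of a function over $n$ steps is $n$ times its stationary mean, plus $O(1)$.

### 6.2 Proofs of Section 3.2

**Proof of Theorem 1.** Under any imitation, $(X_t)$ is Markov with kernel $W^\phi$. Hence
$$\mathbb E_0\sum_{t<n}c(X_t,B_t)=n\bar I(\phi)+O(1),\qquad \mathrm{KL}_n=nI(\phi)+O(1).\tag{4}$$
The lower bound follows from (3).

*Construction.* Let $p_t$ be the victim's posterior on the action history $i=(B_0,\dots,B_{t-1})$. Write $\beta_b=\mathrm{BC}(W(X_t,b),W^\phi(X_t))$. Partition $[0,1)$ into intervals in two ways:

- by the histories $i$, with lengths $p_t(i)$, in increasing order of $p_t(i)$;
- by the actions $b$, with lengths $\phi(b|X_t)$, in increasing order of $\beta_b$.

Ties are broken in a fixed order. Let $w(i,b)$ be the length of the overlap of the intervals of $i$ and $b$. When its history is $i$, the adversary plays $b$ with probability $\psi_t(b)=w(i,b)/p_t(i)$. This imitates $\phi$, because $\sum_iw(i,b)=\phi(b|X_t)$. By Bayes' rule,
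$$p_{t+1}(i,b)=w(i,b)\,\frac{W(X_{t+1}|X_t,b)}{W^\phi(X_{t+1}|X_t)}.\tag{5}$$

*The hidden entropy is bounded.* By (5), $\mathbb E[Z_{t+1}|\mathcal F_t]=\sum_{i,b}\sqrt{w(i,b)}\,\beta_b$. The action partition has at most $|A|-1$ cut points. The histories that are cut therefore give at most $2|A|$ nonzero terms, each at most $1$. For the other histories, $\sqrt{w(i,b)}=w(i,b)/\sqrt{p_t(i)}$.

Along $[0,1)$, the function $1/\sqrt{p_t(i)}$ is nonincreasing with integral $Z_t$, while $\beta_b$ is nondecreasing. Chebyshev's integral inequality gives
$$\mathbb E[Z_{t+1}|\mathcal F_t]\le\rho(X_t)Z_t+2|A|,\qquad\rho(x)=\sum_b\phi(b|x)\,\mathrm{BC}(W(x,b),W^\phi(x))\le1.$$
Since $L(\phi)>0$, some $x$ has $\rho(x)<1$. By Lemma 2, $\mathbb E\Pi_s$ decays geometrically in $n-s$. Lemma 3 now gives $\sup_n\mathbb EH(p_n)<\infty$.

Iterating (5) and using (4), we obtain
$$\mathbb E\sum_{t<n}\log\frac1{\psi_t(B_t)}=\mathbb E\sum_{t<n}\log\frac{W(X_{t+1}|X_t,B_t)}{W^\phi(X_{t+1}|X_t)}+\mathbb EH(p_n)=nL(\phi)+O(1).\tag{6}$$

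*Conversion to fair bits.* We use the interval algorithm [5]. View the tape as a uniform number $U$, and start from the interval $[0,1)$. In round $t$, divide the current interval in the proportions $\psi_t$. Read bits until the dyadic interval known to contain $U$ lies in one part. Play the corresponding action and keep that part. After $n$ rounds, the interval $J$ has length $|J|=\prod_{t<n}\psi_t(B_t)$.

Generate the transitions from noise independent of $U$, and condition on this noise and on $X_0$. The possible intervals $J$ then partition $[0,1)$. The event $N_n>j$ requires $U$ to lie within $2^{-j}$ of an endpoint of its interval. Therefore
$$\mathbb E[N_n|J]\le\sum_{j\ge0}\min\{1,2^{1-j}/|J|\}\le\log(1/|J|)+3.$$
Taking expectations and applying (6) completes the proof. ∎

**Proof of Theorem 2.** Extend $\bar I$ linearly to all distributions $\xi$ on admissible pairs. Extend $I$ as the divergence between the two laws $\sum_b\xi(x,b)W(y|x,b)$ and $\xi(x)W(y|x)$ of $(x,y)$. Both laws are linear in $\xi$, so $I$ is convex. It is also continuous. Stationary attacks correspond to the $\xi$ that satisfy the flow equations $\xi(y)=\sum_{x,b}\xi(x,b)W(y|x,b)$. Thus (1) is a convex program.

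*Upper bound.* Mix the nominal stationary law with a small multiple of the stationary law of the uniform admissible attack. The result has full support and satisfies both inequalities of (1) strictly, so strong duality applies. There are $\lambda_1,\lambda_2\ge0$ and a function $F$ on $\mathcal X$ such that every distribution $\xi$ on admissible pairs satisfies
$$\sum_{x,b}\xi(x,b)\Big(\bar r(x,b)+\sum_yW(y|x,b)F(y)-F(x)\Big)\le v+\lambda_1(I(\xi)-\varepsilon)+\lambda_2(\bar I(\xi)-\varepsilon-R).$$
For a feasible attack, apply this to $\xi(x,b)=n^{-1}\sum_{t<n}\Pr(X_t=x,B_t=b)$. The chain rule and convexity give $I(\xi)\le\mathrm{KL}_n/n\le\varepsilon$. Inequality (3) gives $\bar I(\xi)\le\varepsilon+R$. The terms in $F$ telescope, so $V_n\le nv+\mathrm{sp}(F)$.

*Lower bound.* Let $\phi$, with stationary law $\xi$, solve (1). Put $\omega=\min\{1,R/L(\phi)\}$ if $L(\phi)>0$, and $\omega=0$ otherwise. Then
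$$\omega L(\phi)\le R,\qquad\bar I(\phi)-\omega L(\phi)\le\varepsilon.$$
The extreme points of the flow polytope are the stationary laws of deterministic stationary attacks [12, Section 8.8]. Write $\xi=\sum_iw_i\xi_i$ as a convex combination of these laws.

For $n'\le n$, run the attack of Theorem 1 for $\lfloor\omega n'\rfloor$ rounds. Then run the $i$-th deterministic attack for $\lfloor(1-\omega)w_in'\rfloor$ rounds, for each $i$. Forward the victim's actions in the remaining rounds. Deterministic attacks have $I=\bar I$, so
$$\mathrm{KL}_n=n'\big(\bar I(\phi)-\omega L(\phi)\big)+O(1),\qquad\mathbb E_0N_n\le n'R+O(1).$$
If $R=0$, no bits are read. Since $\varepsilon>0$, taking $n-n'$ to be a large enough constant satisfies both constraints. The expected reward is $nv+O(1)$. ∎

### 6.3 Proof of the upper bound in Theorem 3

**The detector.** Fix an attack, and consider the Shiryaev–Roberts statistic [17]
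$$\Psi_t=\sum_{\nu<t}\Lambda_{\nu,t},\qquad\tau_1=\min\{t:\Psi_t\ge2T\}.$$
In each round $t\ge1$ the victim also tosses a coin with success probability $1/(2T)$. Let $\sigma$ be the first success, and set $\tau=\tau_1\wedge\sigma$.

Without an attack, $\Psi_t-t$ is a supermartingale, so $\Pr_\infty(\tau=\tau_1)\le\mathbb E_\infty\tau/(2T)$. Also, $\Pr_\infty(\tau=\sigma)=\mathbb E_\infty\tau/(2T)$. One of these events occurs, so $\mathbb E_\infty\tau\ge T$.

Fix $\nu$ and condition on a history in $\mathcal F_\nu$ with $\tau>\nu$. For $j\ge1$, put
$$t_j=\tau_1\wedge(\nu+j),\qquad\Delta_j=\mathbb E_\nu\sum_{t=\nu}^{t_j-1}d(X_t,B_t).$$

**Two bounds on $\Delta_j$.** In the definition of $\ell_t$, replace an infinite increment by a constant $\Gamma\ge3$. Choose $\Gamma$ larger than $\log(1/W(y|x))$ for every positive entry $W(y|x)$. Also choose it so large that, at each inadmissible pair, the expected increment is at least $d(x,b)/\kappa$. At admissible pairs this inequality holds by the definition of $\kappa$.

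Since $\Lambda_{\nu,t_j-1}\le2T$, Lemma 1 gives $\ell_{t_j}\le\log(2T)+N_\infty+\Gamma$. By optional stopping,
$$\Delta_j\le\kappa\big(k+\log(2T)+\Gamma\big).\tag{7}$$

Next, let $Q_t$ be the attacked law of $X_{t+1}$ given $\mathcal F_t$. Consider the increments $\log\big(Q_t(X_{t+1})/W(X_{t+1}|X_t)\big)$, again with $\Gamma$ in place of infinity. Their sum over $\nu\le t<t_j$ is at most $\log(2T)+\Gamma$. Since $\ln u\ge2(1-u^{-1/2})$ and $\Gamma\ge2\log e$, each has conditional mean at least
$$2\big(1-\mathrm{BC}(Q_t,W(X_t))\big)\ge\|Q_t-W(X_t)\|_{TV}^2.$$
Moreover, $\mathbb E_\nu[d(X_t,B_t)|\mathcal F_t]\le\mathrm{sp}(h)\|Q_t-W(X_t)\|_{TV}$. Optional stopping and Cauchy–Schwarz give a constant $C_1$ such that
$$\Delta_j\le C_1\sqrt{j\log T}.\tag{8}$$

**Conclusion.** Let $j_0=\lfloor\kappa^2k^2/(4C_1^2\log T)\rfloor$. By (8), $\Delta_j\le\kappa k/2$ for $j\le j_0$. The variable $\sigma-\nu$ is geometric and independent of the controlled process. It is at most $j_0$ with probability at least $\frac14\min\{1,j_0/T\}$. Averaging over $\sigma$, and using (2) and (7),
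$$\mathrm{Loss}(\tau)\le\kappa(k+\log T)+C-\frac{\kappa k}8\min\{1,j_0/T\}.$$
If $j_0\ge1$, removing the floor changes $j_0$ by a factor of at most $2$, and the claim follows. If $j_0=0$, then $k^3/(T\log T)$ is bounded and is absorbed in $C$. ∎

### 6.4 Proof of the lower bound in Theorem 3

**The attack.** Write $c^\star=c(x^\star,b^\star)$ and $W_q=qW(x^\star,b^\star)+(1-q)W(x^\star)$. Since $W_1\ne W_0$,
$$\beta:=1-\max_{0\le q\le1/2}\mathrm{BC}(W_1,W_q)>0.$$
With $\gamma$ from Lemma 2, define
$$m=\Big\lceil\Big(\frac{k+1}{\gamma\beta}\Big)^2\Big\rceil,\qquad\eta_j=\tfrac12\max\{m^{-1/2},j^{-2/3}\}\quad(1\le j\le m).$$
The sequence $\eta_j$ is nonincreasing, with $\sum_j\eta_j^2\le2$ and $\sum_j\eta_j\le2\sqrt m$.

At time $\nu$, the adversary reads a uniform key $K\in\{0,1\}^k$. Let $p_t$ be the posterior of $K$ given $\mathcal F_t$, when the attack starts at $\nu$. The *first phase* consists of the rounds $t=\nu+m-j$, for $j=m,\dots,1$. In such a round:

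- If $X_t=x^\star$, sort the keys by increasing $p_t$, breaking ties in a fixed order. Let $E_t$ be the longest initial segment with mass at most $\eta_j$.
- If $X_t\ne x^\star$, let $E_t$ be empty.

The adversary plays $b^\star$ if $K\in E_t$, and otherwise forwards the victim's action. Put $q_t=p_t(E_t)\le\eta_j$. From round $\nu+m$ on, in the *second phase*, the adversary follows $\phi^\star$.

In every round, $d(X_t,B_t)=\kappa\,c(X_t,B_t)\ge0$. By (2), it suffices to bound from below the expected sum of $c$ before the alarm.

**Step 1: the first phase gives little evidence.** Under the nominal law, its one-step likelihood ratios have the form $1+q_tu$. Here $q_t\le1/2$, and $u\ge-1$ is bounded with conditional mean zero. By Taylor's theorem, the conditional $s$-th moment of such a ratio is at most $1+C_sq_t^2$. Since $\sum_j\eta_j^2\le2$, for every $s>1$ we have, uniformly in $k$,
$$\mathbb E_\infty[\Lambda_{\nu,\nu+m}^s|\mathcal F_\nu]\le C_s.\tag{9}$$

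**Step 2: the first phase uses up the key.** Let $Z_t=\sum_i\sqrt{p_t(i)}$, and suppose that $X_t=x^\star$. The set $E_t$ together with the next key has mass greater than $\eta_j$. Among keys of positive mass, these have the largest values of $1/\sqrt{p_t(i)}$, whose $p_t$-average is $Z_t$. They therefore contribute at least $\eta_jZ_t$ to $Z_t$. The extra key contributes at most $1$, so
$$\sum_{i\in E_t}\sqrt{p_t(i)}\ge\eta_jZ_t-1.$$
By Bayes' rule, $\mathbb E_\nu[\sqrt{p_{t+1}(i)}\,|\mathcal F_t]$ equals $\sqrt{p_t(i)}\,\mathrm{BC}(W_1,W_{q_t})$ for $i\in E_t$, and is at most $\sqrt{p_t(i)}$ otherwise. When $X_t\ne x^\star$, the posterior does not change. Thus
$$\mathbb E_\nu[Z_{t+1}|\mathcal F_t]\le\big(1-\beta\eta_j\mathbf 1\{X_t=x^\star\}\big)Z_t+1.$$

We apply Lemma 3 conditionally on $\mathcal F_\nu$, with initial value $Z_\nu=2^{k/2}$. In the last $j$ rounds of the phase, all thresholds are at least $\eta_j$. By Lemma 2, the product of the last $j$ contraction factors has expectation at most $3e^{-\gamma\beta j\eta_j}$. Since $j\eta_j\ge j^{1/3}/2$ and $m\eta_m\ge\sqrt m/2$, the choice of $m$ gives
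$$\mathbb E_\nu[H(p_{\nu+m})|\mathcal F_\nu]\le4\log\Big(\sqrt3\,2^{k/4}e^{-\gamma\beta\sqrt m/4}+\sqrt3\sum_{j\ge0}e^{-\gamma\beta j^{1/3}/4}\Big)\le C.$$

Bayes' rule also gives $\ell_{\nu+m}=k+\log p_{\nu+m}(K)+\log\Lambda_{\nu,\nu+m}$. The last term has nonnegative conditional mean, and hence
$$c^\star\,\mathbb E_\nu\Big[\sum_{t=\nu}^{\nu+m-1}q_t\Big|\mathcal F_\nu\Big]=\mathbb E_\nu[\ell_{\nu+m}|\mathcal F_\nu]\ge k-C.\tag{10}$$

**Step 3: the first phase is rarely interrupted.** Let $\tau$ be any detector with $\mathbb E_\infty\tau\ge T$. Since $c\ge0$, truncating $\tau$ can only reduce the sum of $c$. We may thus assume that $\tau$ is bounded and that $\bar T:=\mathbb E_\infty\tau\ge T/2$.

As in classical optimality proofs [10], we average over the starting time. For random variables $Y_\nu$, write
$$\langle Y_\nu\rangle=\frac1{\bar T}\sum_{\nu\ge0}\mathbb E_\nu[Y_\nu;\ \tau>\nu].$$
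The attacked and nominal laws agree on $\mathcal F_\nu$, so $\langle1\rangle=1$. Also, $\sum_\nu\Pr_\infty(\nu<\tau\le\nu+m)\le m$. Hölder's inequality and (9), with $1/s=1-\theta$, give
$$e_0:=\langle\mathbf 1\{\tau\le\nu+m\}\rangle=\frac1{\bar T}\sum_\nu\mathbb E_\infty[\Lambda_{\nu,\nu+m};\ \nu<\tau\le\nu+m]\le C_\theta\Big(\frac m{\bar T}\Big)^\theta.\tag{11}$$
The event $\{t<\tau\}$ belongs to $\mathcal F_t$, and $\sum_tq_t\le2\sqrt m$. It follows from (10) that
$$\Big\langle\sum_{t=\nu}^{\tau\wedge(\nu+m)-1}c(X_t,B_t)\Big\rangle=c^\star\Big\langle\sum_{t=\nu}^{\nu+m-1}q_t\mathbf 1\{t<\tau\}\Big\rangle\ge k-C-2c^\star\sqrt m\,e_0.\tag{12}$$

**Step 4: detecting $\phi^\star$ takes $\log\bar T$ bits of evidence.** Let $\mathbb E^\star_u$ and $\Lambda^\star_{u,t}$ refer to the attack $\phi^\star$ started at time $u$, with no first phase. Define the shortfall of evidence at the alarm by
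$$Y_u=\big(\log\bar T-\log\Lambda^\star_{u,\tau}\big)^+\ \text{ if }\tau>u,\qquad Y_u=0\ \text{ otherwise}.$$
We claim that
$$\frac1{\bar T}\sum_u\mathbb E_u^\star Y_u^2\le C.\tag{13}$$

Let $\rho=\mathrm{BC}(W_1,W_0)\in(0,1)$. Consider the nominal chain with its transition law out of $x^\star$ replaced by $\sqrt{W_1W_0}/\rho$. Then $\mathbb E_\infty[(\Lambda^\star_{u,t})^{1/2}|\mathcal F_u]$ is the expectation of $\rho^V$ in this chain, where $V$ counts the visits to $x^\star$ in rounds $u,\dots,t-1$. By Lemma 2, it decays geometrically in $t-u$.

Put $G_t=\sum_{u<t}(\Lambda^\star_{u,t})^{1/2}$. The geometric decay gives
$$\mathbb E_\infty\sum_{t<\tau}G_t\le\sum_u\mathbb E_\infty\Big[\mathbf 1\{\tau>u\}\sum_{t>u}(\Lambda^\star_{u,t})^{1/2}\Big]\le C\bar T.$$
Since $G_{t+1}=(G_t+1)(\Lambda^\star_{t,t+1})^{1/2}$, we have $\mathbb E_\infty[G_{t+1}^2|\mathcal F_t]=G_t^2+2G_t+1$. Optional stopping yields $\mathbb E_\infty G_\tau^2\le C\bar T$. By a change of measure,
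$$\frac1{\bar T}\sum_u\mathbb E^\star_u\Big[\big(\bar T/\Lambda^\star_{u,\tau}\big)^{1/2};\ \tau>u\Big]=\frac{\mathbb E_\infty G_\tau}{\sqrt{\bar T}}\le C.$$
This proves (13), because $((\log y)^+)^2\le C\sqrt y$ for all $y>0$.

**Step 5: combining the phases.** Under our attack started at $\nu$, the observations have density $\Lambda_{\nu,\nu+m}$ with respect to their law under $\phi^\star$ started at $\nu+m$. The latter law is nominal on $\mathcal F_{\nu+m}$. By Cauchy–Schwarz, (9) and (13),
$$\langle Y_{\nu+m}\rangle\le\Big(\frac1{\bar T}\sum_\nu\mathbb E_\infty[\Lambda_{\nu,\nu+m}^2;\ \tau>\nu]\Big)^{1/2}\Big(\frac1{\bar T}\sum_u\mathbb E_u^\star Y_u^2\Big)^{1/2}\le C.$$
Optional stopping in the second phase now gives
$$\Big\langle\sum_{t=\nu+m}^{\tau-1}c(X_t,B_t)\Big\rangle=\big\langle\mathbf 1\{\tau>\nu+m\}\log\Lambda^\star_{\nu+m,\tau}\big\rangle\ge(1-e_0)\log\bar T-C.$$
Adding (12), and using $\bar T\ge T/2$,
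$$\Big\langle\sum_{t=\nu}^{\tau-1}c(X_t,B_t)\Big\rangle\ge k+\log T-C-C\big(\sqrt m+\log\bar T\big)e_0.\tag{14}$$

It remains to bound the last term, using (11). If $\sqrt m<\log\bar T$, it is at most $C_\theta(\log\bar T)^{1+2\theta}\bar T^{-\theta}$, which is bounded. Otherwise it is at most $C_\theta\sqrt m\,(m/T)^\theta$. Since $m\le C(k+1)^2$, in both cases it is at most $C_\theta\big(1+k(k^2/T)^\theta\big)$.

The left side of (14) is an average of conditional expectations, over starting times $\nu$ and histories with $\tau>\nu$. Their supremum is at least this average. Multiplying by $\kappa$ and applying (2) gives
$$\mathrm{Loss}(\tau)\ge\kappa(k+\log T)-C_\theta\big(1+k(k^2/T)^\theta\big).\qquad∎$$
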